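# Exact Noise Thresholds for Masked Boolean Devices with a Leaking Refresh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking amplifies any nonzero noise on binary shares, as long as fresh shares come for free. A real device must recompute its shares with gates that leak too. We determine how much noise it needs when every wire is observed in every round through a memoryless channel $W$ and each gate has at most $k$ wires. If the Bhattacharyya parameter $Z$ of $W$ is below $1/(k-1)$, every device that keeps its key loses it to a computationally unbounded attacker, after a number of traces logarithmic in the size of its state. If $W$ is binary-input symmetric and $Z>1/(k-1)$, every fixed keyed function has an implementation with $O(d)$ gates that resists $e^{\Omega(d)}$ traces. Nonlinear functions are evaluated by tables. For standard Boolean gates in the random probing model, we prove the same dichotomy at probing probability $(3-\sqrt5)/2\approx0.382$, that is, at a maximal leakage of about $0.467$ bit per wire.

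## I. Introduction

A side-channel attacker collects noisy traces of a device that uses the same key many times. Masking of order $d$ splits each sensitive value into $d+1$ shares, with the aim of making the required number of traces exponential in $d$.

For the encoding alone, this is well understood. Béguinot et al. [1] bound the success probability of any attack by the maximal leakage of the shares, using a Mrs. Gerber's lemma for min-entropy. Related bounds appear in [2], [3]. For binary shares, any nonzero noise gives exponential security. However, the model of [1] supplies a fresh sharing for each trace, and the computation of that sharing does not leak.

When all wires leak, a usual model is *random probing* [4], [5], where each wire is revealed with probability $p$. Ajtai [6] and Ananth et al. [7] showed that some constant $p>0$ can be tolerated, and the compiler of Belaïd et al. [8] tolerates about $2^{-8}$. Particular refresh gadgets are analyzed in [9], [10]. Weaker noise suffices with large gates whose interior does not leak [7], [11]. Bounded leakage from two large components, as in [12], is a different model.

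On the negative side, horizontal attacks break specific gadgets [13]. The impossibility result of [7] concerns the stronger notion of leakage tolerance, where inputs are not encoded. To our knowledge, matching necessary and sufficient noise levels were not known for a device whose refresh leaks.

### Contributions

We find these levels for stateful devices in two settings.

- For arbitrary gates with at most $k$ wires and any symmetric binary-input channel, the threshold is $Z=1/(k-1)$. It is therefore governed by Arimoto's entropy of order $1/2$.
- For standard gates under random probing, the threshold is $p=(3-\sqrt5)/2$.

The attacks apply to every encoding and every circuit, linear or not. We make no claim about their running time. The constructions have size linear in $d$, with large constants. They are table-based when the function is not linear in the key.

Several ideas are borrowed. The attack adapts van den Berg's disagreement percolation [14]. The condition $(k-1)Z=1$ is the known threshold of cycle codes [15] and a case of the LDPC stability condition. From that theory we use the erasure decomposition and the area argument [16]. Viewing a refresh as a graph goes back to [9]. The random signs of Section IV are a classical form of channel duality [17].

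Section II fixes the model. Section III gives the attacks and Section IV the construction. Section V lists open questions. The two longest proofs are in the appendix.

## II. Preliminaries and Notations

### A. Framework and Notations

The key $K$ is uniform over $M$ values. An arbitrary leak-free encoder is used once, to map $K$ to an initial state of $n$ wires. The *device* then runs $m$ rounds.

Round $j$ is an acyclic circuit that reads the current state and produces the next one, possibly with other outputs. Its gates may depend on a public text $T_j$. The texts are independent of $K$, and we fix them throughout.

Each wire is read by at most one gate, so copying takes a gate. Each wire of the new state is produced by a gate of the current round, so a value that is merely kept passes through an identity gate. We consider two gate sets.

- A *$k$-wire gate*, $k\ge3$, is any randomized map with at most $k$ inputs and outputs in total. Distinct gates use independent randomness.
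- The *standard gates* act on bits. They are the random bit, the copy gate with two outputs, and the deterministic *logic gates* with at most two inputs and one output.

Every wire is observed once through a channel $W$, with independent noise. The attacker knows the device, the texts and $W$. We write $\mathbf Y$ for all the observations and $\mathbb P_s$ for the success probability of the MAP rule.

The device *keeps its key* with error $\delta$ if some function of the final state equals $K$ with probability at least $1-\delta$.

### B. Bhattacharyya Parameter and Maximal Leakage

Entropies are in bits, and $\varphi=(1+\sqrt5)/2$.

**Definition 1 (Bhattacharyya Parameter).** For a finite input alphabet, let $\Gamma$ be the matrix with zero diagonal and entries $\Gamma_{xx'}=\int\sqrt{W(y|x)W(y|x')}\,dy$ for $x\ne x'$. Then $Z$ is its largest eigenvalue.

For binary inputs, $Z=\Gamma_{01}$, and a uniform input has Arimoto entropy $H_{1/2}(X|Y)=\log(1+Z)$.

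**Definition 2 (Overlap).** The overlap of a binary-input channel is $\varepsilon(W)=\int\min_xW(y|x)\,dy$. Its maximal leakage is $\log(2-\varepsilon(W))$.

Random probing is the erasure channel, for which $Z=\varepsilon=1-p$. A binary-input channel is *symmetric* if a measure-preserving involution of its outputs exchanges $W(\cdot|0)$ and $W(\cdot|1)$. We use two standard facts [16].

- **(F1)** A binary-input channel of overlap at least $x$ is a degraded version of the erasure channel with erasure probability $x$.
- **(F2)** Over a symmetric channel, adding a known word to the input only relabels the outputs. Hence, for a uniform word of a linear code, revealing some coordinates has the same effect on conditional entropies as fixing them to zero.

## III. Below the Threshold: Universal Attacks

Let $\mathbf X$ be the values of all wires. Draw a second execution $(K',\mathbf X')$ from the posterior given $\mathbf Y$, conditionally independently of $(K,\mathbf X)$. Call a wire *disputed* if the two executions differ on it.

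A *chain* is a sequence of wires in which consecutive wires share a gate. Let $\mathcal D$ be the event that a chain of disputed wires joins the initial state to the final state.

**Lemma 1.** *If the device keeps its key with error $\delta$, then $1-\mathbb P_s\le2\delta+\mathbb P(\mathcal D)$.*

*Proof.* The posterior is proportional to a product with one factor for the key and initial state, one per gate, and one per observation. Exchange $K$ with $K'$. Also exchange the two executions on all wires that lie on a disputed chain starting in the initial state.

In each factor, either all the differing arguments are exchanged or none is. The exchange is therefore a measure-preserving involution, and it preserves $\mathcal D$. Outside $\mathcal D$, it leaves the final states unchanged.

Let $\tilde K$ be the key decoded from the final state of $\mathbf X$. Then
$$\mathbb P(K'\ne\tilde K,\ \mathcal D^c)=\mathbb P(K\ne\tilde K,\ \mathcal D^c)\le\delta .$$
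So the guess $K'$ fails with probability at most $2\delta+\mathbb P(\mathcal D)$, and the MAP rule does at least as well. ∎

### A. Gates with at Most $k$ Wires

**Theorem 1 (Universal Attack).** *Let the wires take values in any finite alphabet, and let $(k-1)Z<1$. Every device with $k$-wire gates that keeps its key with error $\delta$ satisfies*
$$1-\mathbb P_s\le2\delta+n\big((k-1)Z\big)^m .$$

*Proof.* Fix $\ell$ distinct wires and condition on the observations of all other wires. Let $\pi$ be the resulting law of the $\ell$ values, and put $a_x(y)=\pi(x)W^{\otimes\ell}(y|x)$. With sums over the pairs $x,x'$ that differ in every coordinate, the $\ell$ wires are all disputed with probability
$$\int\sum_{x,x'}\frac{a_xa_{x'}}{\sum_{x''}a_{x''}}\le\frac12\int\sum_{x,x'}\sqrt{a_xa_{x'}}=\frac12\big\langle\sqrt\pi,\Gamma^{\otimes\ell}\sqrt\pi\big\rangle\le Z^\ell .$$
The first step uses $\sum_{x''}a_{x''}\ge a_x+a_{x'}\ge2\sqrt{a_xa_{x'}}$.

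A shortest chain witnessing $\mathcal D$ meets a gate of every round, so it has at least $m+1$ distinct wires. There are at most $n(k-1)^m$ choices for its first $m+1$ wires. A union bound and Lemma 1 conclude. ∎

**Remark 1.** Suppose instead that idle memory does not leak, but that the masked output of each round determines $K$. At most $n(k-1)^L$ wires are reached from the initial state by chains of at most $L$ wires. After more than $n(k-1)^L$ rounds, some round has none of its outputs among them. Applying the proof to that output gives $1-\mathbb P_s\le n((k-1)Z)^L$. Thus polynomially many traces still suffice.

### B. Standard Gates

Standard gates have at most three wires, so Theorem 1 rules out $p>1/2$. The exact limit is lower, because a random mask must be copied before it can be added twice.

**Theorem 2 (Attack under Random Probing).** *Let $p>(3-\sqrt5)/2$, so that $\rho=\varphi(1-p)<1$. Consider a device with standard gates and at most $S$ wires per round, including both states, that keeps its key with error $\delta$. Under random probing with $m\ge2$ rounds,*
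$$1-\mathbb P_s\le2\delta+\frac{13\,mS\,\rho^m}{1-\rho}.$$

*Proof.* See Appendix B. ∎

## IV. Above the Threshold: Exponential Security

**Theorem 3 (Matching Construction).** *Let $W$ be a symmetric binary-input channel. Assume either*

*(a) $k$-wire gates and $Z>1/(k-1)$, or*

*(b) standard gates and $Z>1/\varphi$.*

*There is $c>0$, depending only on $W$ and the gate set, with the following property. Let $f$ map keys and texts, both from finite sets, to bit strings of a fixed length. For all large $d$, some device with $O_f(d)$ gates per round keeps its key without error and outputs, in round $j$, a Boolean masking of $f(K,T_j)$ of order at most $d$. For all $m$ and all texts, the laws of $\mathbf Y$ under any two keys are within total variation $C_f\sqrt m\,e^{-cd}$. In particular,*
$$\mathbb P_s\le\frac1M+C_f\sqrt m\,e^{-cd}.$$

The proof turns the problem of hiding a parity into that of aligning random signs.

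### A. Networks and Their Signs

A *network* is a finite multigraph in which some edges, the *terminals*, have a loose end. A *flow* assigns a bit to each edge so that the bits at each vertex sum to zero modulo 2. Its *pattern* is its restriction to the terminals. Every edge is observed through $W$.

Let $Q_\sigma$ be the density of the observations for a uniform flow with pattern $\sigma$. Set $Q_\sigma=0$ if there is no such flow. Put $B(\alpha)=\int\sqrt{Q_0Q_\alpha}$. By (F2), whenever $\sigma$ is the pattern of a flow,
$$\int\sqrt{Q_\sigma Q_{\sigma+\alpha}}=B(\alpha).\tag1$$

Thus $B$ is positive definite on the subgroup of flow patterns. It vanishes elsewhere, so it is positive definite on all patterns. Since $B(0)=1$, its Fourier transform is a probability distribution. Hence there are random *signs* $z_i=\pm1$, one per terminal, such that
$$\mathbb E\,z^\alpha=B(\alpha),\qquad z^\alpha=\prod_{i:\,\alpha_i=1}z_i .$$
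Disjoint networks have independent signs, because $B$ factorizes.

**Lemma 2 (Duality).** *Let $\mathcal A$ be a linear space of patterns and $\mathcal A'$ a coset of it. Suppose that $F(z)=\sum_{\alpha\in\mathcal A'}\hat F(\alpha)z^\alpha$ satisfies $|F|\le1$ everywhere and $\mathbb EF>0$. Then the observation densities $P,P'$ of uniform flows with patterns in $\mathcal A,\mathcal A'$ satisfy*
$$\int\sqrt{PP'}\ge\mathbb EF .$$

*Proof.* Since $\mathbb EF\ne0$, the coset $\mathcal A'$ contains a flow pattern. So $\mathcal A$ and $\mathcal A'$ contain the same number $N$ of flow patterns. By (1),
$$\mathbb EF=\frac1N\int\sum_{\sigma\in\mathcal A}\sum_{\sigma'\in\mathcal A'}\hat F(\sigma+\sigma')\sqrt{Q_\sigma}\sqrt{Q_{\sigma'}} .$$
Convolution by $\hat F$ has operator norm $\max|F|\le1$. The double sum is therefore at most $\sqrt{NP}\sqrt{NP'}$. ∎

### B. Cells with Aligned Signs

We build networks from *blocks*. Each block has $\Delta$ *ports*, and a *link* joins two ports. An unused port carries no edge.

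In case (a), a block is one vertex with $\Delta=k$ ports, and a link is one edge.

In case (b), a block is a complete binary tree of XOR gates. Its $\Delta=2^h$ inputs are the ports, and its output is fixed to zero. A link is a path of three edges, which stand for a random bit and its two copies.

Fix a port. Let $\Lambda$ be the sum of $Z^\ell$ over the other ports of its block, where $\ell$ is the length of a link plus the distance between the two ports inside the block. Then
$$\Lambda=(k-1)Z\quad\text{in case (a)},\qquad\Lambda=Z^3\sum_{j<h}(2Z^2)^j\quad\text{in case (b)}.$$
The condition $Z>1/\varphi$ is equivalent to $Z^3+2Z^2>1$. We can thus choose $h$ so that $\Lambda>1$ in both cases.

**Lemma 3 (Cells).** *If $\Lambda>1$, there is $a\in(0,1]$ with the following property. For every $t\ge2$ there is a connected network of blocks and links, called a cell, with $t$ terminals. Each terminal ends a three-edge path attached to its own port. The signs and their average $\mu$ satisfy*
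$$\mathbb E|\mu|\ge a,\qquad\big|\mathbb E(z_i-\mu)(z_j-\mu)\big|\le4/t\quad(i\ne j).$$

*Proof.* See Appendix C. ∎

The point is that $a$ does not depend on $t$. Take $r\le3$ independent cells and a *bundle* of $b$ terminals in each. Then
$$\mathbb E\,\Big|\frac1b\sum_{j=1}^b\prod_{l=1}^rz^l_j-\prod_{l=1}^r\mu^l\Big|\le\frac9{\sqrt b}.\tag2$$
To see this, replace $z^l_j$ by $\mu^l$ one cell at a time. Each error has the form $b^{-1}\sum_j(z^l_j-\mu^l)\xi_j$, where the $\xi_j\in[-1,1]$ are independent of cell $l$. Its second moment is at most $4/b+4/t\le8/b$.

### C. The Refresh Gadget

Put $\eta=(a^3/15)^2$ and $b=\lceil(18/\eta)^2\rceil$. Fix $D$ such that, for all large $\nu$, there is a $D$-regular graph on $\nu$ vertices whose nontrivial eigenvalues are at most $\eta D$ in absolute value (Appendix A). Take $\nu=\lfloor d/b\rfloor$.

Place a cell with $t=(D+2)b$ terminals at each vertex. For each edge of the graph, link a bundle of one cell to a bundle of the other, terminal by terminal. The two remaining bundles of each cell are its inputs and its outputs.

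This connected network is run as a circuit that preserves the XOR of the shares.

*Case (a).* Each link and each share is a single wire. Loops affect no parity and are discarded. Order the vertices by decreasing distance to a fixed vertex that carries an output share, and orient the links in this order. Every vertex then has an outgoing wire. It becomes a gate whose outputs are uniform subject to having the parity of its inputs. The executions are exactly the flows.

*Case (b).* Each link is a random bit copied to its two ports. An input share is wired to its port. An output share is a random bit copied to its port and to the output. Unused ports receive zero. We add one extra share, whose new value is the XOR of its old value and of all the block outputs. The flows are the executions in which the block outputs and the extra shares vanish.

In both cases, the three edges of a terminal account for all the physical wires that carry its bit in the gadget. Surplus observations only help the attacker.

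### D. Proof of Theorem 3

Store $K$ as its indicator vector in $\mathbb F_2^M$. If $f$ is $\mathbb F_2$-linear in $K$, the bits of $K$ suffice. A round is then computed by copy gates, XOR gates and multiplications by public bits. Call this the *plain circuit*.

Share each input of the plain circuit uniformly, apply each gate share by share, and insert a refresh gadget on each plain wire. This takes $O_f(d)$ gates per round. Let $G=O_f(m)$ be the number of plain wires in the $m$ rounds.

*Step 1: reduction to flows.* Fix two keys. A gadget is *active* if its plain wire takes different values under them. The active gadgets that meet at a plain gate form a *junction*. There are two at an XOR or a multiplication by 1, three at a copy gate, and one at a multiplication by 0. An active input or output of the whole circuit is also a junction, with one gadget.

Each active gadget belongs to exactly two junctions. Flipping the same share in all gadgets of a junction respects the share-wise gate.

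Consider the disjoint union of the cells of the active gadgets. Keep only the patterns in which linked terminals agree and corresponding terminals of each junction agree. Let $\mathcal A$ consist of those that flip an even number of shares at every junction. Let $\mathcal A'$ consist of those that flip an odd number at every junction.

Extend flows by zero to the rest of the device. Adding a flow with pattern in $\mathcal A$ maps executions under the first key to executions under the first key. Adding one with pattern in $\mathcal A'$ maps them to executions under the second key.

For each key, the execution is uniform on a coset of the same linear space. It can thus be drawn as $x+\gamma$, where $x$ is a uniform execution under the first key and $\gamma$ is an independent uniform flow with pattern in $\mathcal A$ or $\mathcal A'$, respectively. Reveal $x$ to the attacker. By (F2), the total variation to be bounded is at most that between the densities $P,P'$ of Lemma 2.

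*Step 2: the test function.* For an edge $vv'$ of a gadget's graph, let $w_{vv'}$ be the average of $z_jz'_j$ over its $b$ linked pairs of terminals. In each gadget, choose $g\in\{\pm1\}^\nu$ to maximize $\operatorname{avg}_{vv'}g_vg_{v'}w_{vv'}$, with a fixed rule for ties.

For a junction $J$, index its gadgets by $l$. Let $w_{J,v}$ be the average of $\prod_lz^l_j$ over the $b$ shares of the junction at vertex $v$. Put
$$\Phi_J=\operatorname{avg}_v\Big(w_{J,v}\prod_lg^l_v\Big),\qquad F=\prod_J\operatorname{sgn}\Phi_J,$$
with $\operatorname{sgn}0=0$.

The function $F$ depends only on the products of signs along links and along the shares of junctions. It is odd in the products belonging to each junction. Its Fourier support therefore lies in $\mathcal A'$.

*Step 3: concentration.* Consider the following conditions, for every active gadget and every junction:
$$\operatorname{avg}_{vv'}|w_{vv'}-\mu_v\mu_{v'}|\le\eta,\qquad\operatorname{avg}_v\Big|w_{J,v}-\prod_l\mu^l_v\Big|\le\eta,\qquad\operatorname{avg}_v\prod_l|\mu^l_v|\ge\frac{a^3}2.\tag3$$
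By (2) and Lemma 3, the first two averages have expectation at most $\eta/2$, and the third has expectation at least $a^3$. Each depends on at most $3\nu$ independent cells, and one cell changes it by at most $4/\nu$. By McDiarmid's inequality, each condition fails with probability at most $e^{-\eta^2\nu/96}$. There are at most $5G$ conditions.

*Step 4: alignment.* Assume (3). By the eigenvalue bound, every $g\in\{\pm1\}^\nu$ satisfies
$$\Big|\operatorname{avg}_{vv'}g_vg_{v'}w_{vv'}-\big(\operatorname{avg}_vg_v\mu_v\big)^2\Big|\le2\eta .$$
Comparing the maximizer with the signs of the $\mu_v$ gives $(\operatorname{avg}g_v\mu_v)^2\ge(\operatorname{avg}|\mu_v|)^2-4\eta$. Hence each gadget has a sign $s=\pm1$ such that
$$\operatorname{avg}_v\big|sg_v\mu_v-|\mu_v|\big|\le2\sqrt\eta .$$
At every junction, it follows that
$$\Big(\prod_ls^l\Big)\Phi_J\ge\frac{a^3}2-\eta-6\sqrt\eta>0 .$$
Each gadget's sign occurs at two junctions, so $F=1$.

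Therefore $\mathbb EF\ge1-10Ge^{-\eta^2\nu/96}$. Total variation is at most $\big(2-2\int\sqrt{PP'}\big)^{1/2}$, so Lemma 2 bounds it by $\sqrt{20G}\,e^{-\eta^2\nu/192}$. This bound is trivial when $\mathbb EF\le0$. Comparing every key with a fixed one gives the bound on $\mathbb P_s$. ∎

**Remark 2.** No share of an inactive wire is ever flipped. The outputs may therefore be unmasked and published, and the total variation bound still holds for any two keys that give the same outputs.

### E. The Thresholds

Say that *masking is possible* if there are devices with $O(d)$ wires per round that keep a one-bit key without error and, as $d\to\infty$, have $\mathbb P_s\to1/2$ for some $m=e^{\Omega(d)}$.

**Corollary 1 (Given Channel).** *For a symmetric binary-input channel and $k$-wire gates, masking is possible if $H_{1/2}(X|Y)>\log\frac k{k-1}$. It is impossible if $H_{1/2}(X|Y)<\log\frac k{k-1}$.*

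**Corollary 2 (Given Maximal Leakage).** *Put $\lambda^*=\log(2-\frac1{k-1})$ for $k$-wire gates, and $\lambda^*=\log(2-1/\varphi)\approx0.467$ for standard gates. Masking against all binary-input channels of maximal leakage at most $\lambda$ is possible if $\lambda<\lambda^*$, and impossible if $\lambda>\lambda^*$.*

*Proof.* Corollary 1 combines Theorems 1 and 3. For Corollary 2, (F1) shows that the worst channel is random probing with $p=\min(1,2^\lambda-1)$. Apply Theorems 1–3 with $Z=1-p$. ∎

For $k=3$, a $\pm1$ signal in Gaussian noise is critical at signal-to-noise ratio $2\ln2$. The critical erasure channel has $I=0.5$ and $I_\infty\approx0.585$. The critical binary symmetric channel has crossover probability about $0.067$, with $I\approx0.645$ and $I_\infty\approx0.900$. Thus neither mutual information nor maximal leakage alone decides whether a given channel can be masked.

## V. Conclusion and Perspectives

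When the refresh leaks, the amplification described by Mrs. Gerber's lemma survives only above a critical noise level. Below it, the number of traces needed grows at most logarithmically with the size of the device.

Three questions remain open. For standard gates and symmetric channels other than erasure, our results leave the range $1/2\le Z\le1/\varphi$ undecided. The behavior exactly at the thresholds is unknown. Finally, our tables are exponential in the key length. The attacks apply to every stateful compiler over these gates, but we do not know whether a polynomial-size compiler for general circuits can reach the same thresholds.

## Appendix

### A. Background

We use the following classical results.

- *Harris and BK inequalities* [18]. For independent bits, two decreasing events are nonnegatively correlated. The probability that several increasing events occur with pairwise disjoint witnesses is at most the product of their probabilities.
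- *Chernoff's theorem* [19]. As $\ell\to\infty$, $\varepsilon(W^{\otimes\ell})^{1/\ell}\to\inf_{0<s<1}\int W(y|0)^sW(y|1)^{1-s}dy$, where $W^{\otimes\ell}$ here denotes $\ell$ observations of one bit. For symmetric $W$, convexity shows that the limit is $Z$.
- *Expanders* [20]. For even $D\ge4$ and all large $\nu$, some $D$-regular graph on $\nu$ vertices has all nontrivial eigenvalues at most $2\sqrt D$ in absolute value.
- *McDiarmid's inequality.* If each of $N$ independent arguments changes a function by at most $\theta$, a one-sided deviation $x$ from its mean has probability at most $e^{-2x^2/(N\theta^2)}$.

### B. Proof of Theorem 2

Put $u=1/\varphi$, so that $1-u=u^2$ and $2u^2+u^3=1$. Each wire is *hidden*, that is, not probed, with probability $\rho u$.

Attach a *source* to each wire of the initial state and a *sink* to each wire that no gate reads. Random bits and constants also count as sources. We use three properties of disputed wires:

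- They are hidden.
- At a copy gate, all three wires are disputed or none is.
- A non-source gate that touches a disputed wire has a disputed input.

*Step 1: a witness.* At each non-source gate touching a disputed wire, choose one disputed input as its parent wire. These wires form a forest rooted at sources.

On $\mathcal D$, contract each tree, take a simple path of disputed wires from the tree of an initial source to the tree of a final sink, and lift it. We obtain a self-avoiding disputed path $\gamma$ from that source to that sink, which meets each tree in at most one segment. It has $\ell\ge m$ inner gates and $\ell+1$ wires.

A *valley* is a copy gate where $\gamma$ uses both outputs. There $\gamma$ does not use the parent wire, so a valley is the vertex of its segment closest to the root. Its *tail* is the tree path from the root to the valley. The other gates of a tail are not on $\gamma$, and distinct tails lie in distinct trees.

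At every other copy gate of $\gamma$, the unused output is hidden. These outputs, the wires of $\gamma$ and the tails are pairwise disjoint.

For a wire $w$, let $\beta_w$ be the probability that a directed path of hidden wires leads from a source to the gate producing $w$, when wires are hidden with the larger probability $u$. Thus $\beta_w=1$ if that gate is a source. A tail ending with $w$ exists with probability at most $u\beta_w$.

By the BK inequality, a given path $\gamma$ is a witness with probability at most
$$\rho^\ell\,u\prod_{\text{inner gates}}A.\tag4$$
Here $A=u$ at a logic gate, $A=u^2\beta_w$ at a valley with input $w$, and $A=u^2$ at any other copy gate.

*Step 2: weights on wires.* Define $y_w\ge0$ by
$$y_w^2=\min\Big(1,\frac{1-\beta_w}{2u^4}\Big).$$
If $w$ is produced by a one-input gate, including a copy gate, then $\beta_w\le u$. Since $u^2>2u^4$, this gives $y_w=1$.

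Suppose that $w$ is produced from two inputs $w_1,w_2$, and write $y_i=y_{w_i}$. Harris's inequality gives
$$1-\beta_w\ge(1-u\beta_{w_1})(1-u\beta_{w_2})\ge u^4(1+2u^3y_1^2)(1+2u^3y_2^2).$$
On $[0,1]^2$ we have $(1+2u^3s)(1+2u^3s')\ge s+s'$. Indeed, the difference is affine in each variable and positive at the four corners, since $(1+2u^3)^2>2$. Hence
$$y_w^2\ge\max\Big(\frac12,\frac{y_1^2+y_2^2}2\Big).\tag5$$

*Step 3: each gate is a contraction.* At a gate, arrange the values $A$ in a symmetric matrix indexed by its wires, with zero diagonal. Multiply the row and the column of $w$ by $uy_w$ if $w$ is an input, and by $1/(uy_w)$ if it is an output. We claim that the resulting nonnegative symmetric matrix $\tilde A$ has norm at most 1.

For a one-input logic gate, the off-diagonal entry is at most $u$.

For a two-input gate, take a vector $(\xi_1,\xi_2,\xi)$, with $\xi$ on the output, and put $r^2=\xi_1^2+\xi_2^2$. By (5), the quadratic form is
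$$2u^3y_1y_2\xi_1\xi_2+2u\xi\,\frac{y_1\xi_1+y_2\xi_2}{y_w}\le u^3r^2+2\sqrt2\,u\,r|\xi|\le(u^3+2u^2)r^2+\xi^2=r^2+\xi^2 .$$

For a copy gate, put $\xi$ on the input $w$. The quadratic form is
$$2\beta_w\xi_1\xi_2+2u^2y_w\xi(\xi_1+\xi_2)\le(\beta_w+2u^4y_w^2)r^2+\xi^2\le r^2+\xi^2 .$$
This proves the claim.

*Step 4: summing over paths.* Remove the first wire and the first inner gate of $\gamma$. This drops a factor $A\le1$, and at most two paths give the same remainder. No remaining wire is produced by a source, so all have $y_w^2\ge1/2$.

The scalings cancel on the interior wires of the remainder, and each end contributes at least $u/\sqrt2$. Therefore $\prod A\le(2/u^2)\prod\tilde A$ over its $\ell-1$ gates.

Consider vectors indexed by wire ends, of which there are at most $2mS$. Let $\mathbf A$ be block diagonal with blocks $\tilde A$, and zero at sources and sinks. Let $\mathbf J$ exchange the two ends of each wire. The sum of $\prod\tilde A$ over the remainders is at most
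$$\mathbf 1^{\mathsf T}\mathbf A(\mathbf J\mathbf A)^{\ell-2}\mathbf 1\le2mS .$$
Together with (4), this gives $\mathbb P(\mathcal D)\le(8/u)\,mS\sum_{\ell\ge m}\rho^\ell$. Since $8/u<13$, Lemma 1 concludes. ∎

### C. Proof of Lemma 3

*Step 1: uncertainty grows on trees.* Fix $\tau_0\in(0,1/2)$ with $(1-2\tau_0)\Lambda>1$. We define binary-input channels $V_r(x)$ recursively.

The channel $V_0(x)$ erases with probability $x$. In $V_r(x)$, the input enters a block through a link whose bit is revealed with probability $2\tau_0$. The other ports receive uniform bits subject to the flow condition. These bits are sent through independent copies of $V_{r-1}(x)$. All edges of the link and the block are observed through $W$.

Let $\omega_r(x)$ be the overlap of $V_r(x)$. By (F1), $\omega_r$ is nondecreasing and $\omega_{r+L}(x)\ge\omega_L(\omega_r(x))$.

Suppose that exactly one leaf of $V_L(x)$ is erased and no link on the path to it is revealed. All edges off that path are then known. The channel amounts to $\ell$ observations of its input, where $\ell$ is the length of the path. Hence
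$$\omega_L(x)\ge x(1-x)^{\Delta^L}(1-2\tau_0)^L\sum_{\text{leaves}}\varepsilon(W^{\otimes\ell}).$$
We have $\sum_{\text{leaves}}Z^\ell=\Lambda^L$ and $L\le\ell\le O(L)$. By Chernoff's theorem, the last sum is $\Lambda^Le^{-o(L)}$.

So there are $L$ and $x_0>0$ such that $\omega_L(x)\ge2\min(x,x_0)$. By iteration, for every $\xi>0$ there is $r$ with $\omega_r(\xi)\ge x_0$.

*Step 2: a random network has linear equivocation.* Take a large even number of blocks and match all their ports uniformly at random, using $E$ links. Let $H$ be the conditional entropy of a uniform flow given the observations. We claim that $\mathbb EH\ge c_0E$ for large $E$, where $c_0=\tau_0x_0^2/2$.

*Cut* each link independently with probability $\xi\le\tau_0$, replacing it by two unobserved loose ends. By (F2), revealing both ends has the same effect as revealing the original link. Each cut thus raises the conditional entropy by at most two bits.

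In the cut network, reveal a set $R$ that contains each uncut link independently with probability $\tau$. Then
$$-\frac d{d\tau}\,\mathbb E\,H(\mathbf X|\mathbf Y,X_R)=\mathbb E\sum_{e\text{ uncut}}H(X_e|\mathbf Y,X_{R\setminus e}).$$

For fixed $r$, the expected fraction of links whose neighborhood of depth $r+1$ is a tree tends to 1. Take such a link $e$, uncut, and let $\tau\le\tau_0$. Keep $r$ levels of blocks on each side of $e$. Reveal everything outside this tree, the uncut links on its boundary, and the cut links in its interior.

Each interior link is now revealed with probability at most $2\tau_0$, and each boundary port is free with probability $\xi$. By (F2), the entropy of $X_e$, averaged over cuts and reveals, is at least that of a uniform bit seen through two independent copies of $V_r(\xi)$. By (F1), this is at least $x_0^2$.

Integrating over $0\le\tau\le\tau_0$ gives
$$\mathbb EH\ge\big(\tau_0x_0^2(1-\xi-o(1))-2\xi\big)E .$$
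Since $x_0$ does not depend on $\xi$, a small $\xi$ proves the claim.

*Step 3: many correlated ports.* Return to the uncut network and add its links one at a time, in random order. The conditional entropy starts at zero. By the chain rule and (F2), adding a link $e$ raises it by $H(X_e|\mathbf Y)\in[0,1]$, computed in the new network.

The last $\lfloor c_0E/2\rfloor$ links contribute at most $c_0E/2$. So some earlier link has expected increment at least $c_0/2$. Hence there is a network with at least $c_0E$ unused ports in which linking a uniform pair $i,j$ of them gives an average increment of at least $c_0/2$.

Attach a three-edge path ending in a terminal to every unused port of this network. If no flow has pattern $\{i,j\}$, the increment for that pair is zero. Otherwise the new link carries a uniform bit. The conditional entropy of a uniform bit is at most the Bhattacharyya parameter of its channel, because $h(x)\le2\sqrt{x(1-x)}$ for the binary entropy $h$. The increment is therefore at most $Z^{-6}B(\{i,j\})$.

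Thus $\mathbb E\,z_iz_j\in[0,1]$ averages at least $2a$ over the pairs, where $a=Z^6c_0/4$.

*Step 4: choosing the terminals.* Some terminal $i_0$ satisfies $\mathbb E\,z_{i_0}z_i\ge a$ for at least a fraction $a$ of the other terminals. Their number tends to infinity with $E$. By Ramsey's theorem, for large $E$ we can choose $t$ of them whose pairwise correlations all lie in one interval $[\theta,\theta+1/t]$.

Their average $\mu$ satisfies $\mathbb E|\mu|\ge\mathbb E\,\mu z_{i_0}\ge a$. Moreover, $\mathbb E\,z_i\mu$ and $\mathbb E\mu^2$ lie in $[\theta,\theta+2/t]$. Hence $|\mathbb E(z_i-\mu)(z_j-\mu)|\le4/t$ for $i\ne j$.

All the chosen terminals lie in the component of $i_0$, since they are positively correlated with it. Keep only this component and remove the paths of the other terminals. This leaves $B$ unchanged on patterns of the chosen terminals, so their signs keep the same law. ∎
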